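# A Strictly Monotone Scalarization That Keeps Set Optimization Problems Semialgebraic

Claude

*Autonomous unpublished manuscript*

**Abstract** We study set optimization problems whose objective space is $\mathbb R^m$, ordered by a proper, closed, solid and convex semialgebraic cone $D$. Scalarization mappings of Gerstewitz type turn semialgebraic problems into semialgebraic scalar problems, but they are not strictly monotone, so their minimizers need not be minimal solutions. Mappings of volume type behave in the opposite way. We construct one continuous mapping, independent of the problem, that is strictly monotone for the lower set ordering on all nonempty $D$-closed $D$-proper sets and is semialgebraic along every semialgebraic family of such sets. The construction works in every o-minimal expansion of the real field with a countable language. When the feasible set is compact and the objective has a closed epigraph, the minimal solutions are then represented exactly by scalar problems of the same class as the data. We also prove that, for $D=\mathbb R^2_+$, no such mapping is given by a finite measure or by a single first-order formula.

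**Keywords** Set optimization · Set relations · Nonlinear scalarization · Semialgebraic sets · O-minimal structures · Whitney maps

**Mathematics subject classification 2020:** 49J53 · 90C29 · 14P10 · 03C64

## 1 Introduction

A scalarization replaces a set-valued objective $F$ by a real-valued objective $\varphi\circ F$. Two things are expected from it. First, the solutions of the scalar problem should be minimal solutions of the original one, which holds when $\varphi$ is strictly monotone. Second, the scalar problem should be of the same kind as the data. For a problem described by polynomial equations and inequalities, this means that $\varphi\circ F$ should be semialgebraic. To our knowledge, no mapping with both properties was known, even on the compact subsets of the plane.

Hamel and Löhne [12] extended the Gerstewitz functional [9] to set orderings. Related mappings were introduced by Hernández and Rodríguez-Marín [14] and by Gutiérrez et al. [11]. Gutiérrez, Jiménez and Novo [10] proved that the three mappings coincide. For cone-compact values, they showed that the weak minimal solutions are exactly the solutions of the associated scalar problems [10, Corollary 4.4]. Their mapping has a sup-inf formula, so it preserves semialgebraicity. It is not strictly monotone with respect to the closed cone, and the same representation fails for minimal solutions.

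Strictly monotone mappings are usually obtained by summing or integrating infinitely many monotone ones. Series of this kind go back to Whitney's size functions [22] and to utility theory for partial orders [18]. In multiobjective optimization one uses weighted volumes [24] and the related magnitude and integral R2 indicators [7, 8]. These operations leave the semialgebraic class. For instance, volumes of semialgebraic families are in general only log-analytic [3].

Another route is vectorization, which replaces a set by a function [15] or by finitely many of its points [6]. The finite scheme of [6] gives inner approximations of the weak minimal solutions, and it is exact for special classes of problems. The authors of [10] close by asking for numerical procedures and for combinations of vectorization with scalarization.

We show that the two requirements are compatible, by means of such a combination. A set is replaced by a distance function, and this function is sent to a number by a nonlinear substitute for the integral. The substitute is strictly increasing and Lipschitz, and it maps semialgebraic families to semialgebraic functions. It rests on two facts. A monotone measurement may depend on the results of earlier ones without destroying monotonicity, provided that it receives a small weight. Moreover, finitely many such adaptive measurements identify the members of any o-minimal family of 1-Lipschitz functions from $[0,1]$ to $[0,1]$.

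Section 2 fixes the problem and states the facts on o-minimality that we use. In Sect. 3 we construct the scalarization mapping; the main result is Theorem 3.5. There we also obtain a semialgebraic Whitney map invariant under rigid motions, and we show that neither a measure nor a single formula can replace the construction. Section 4 contains the representation of minimal solutions, and Sect. 5 lists the limits of the results.

## 2 Preliminaries

Let $Y=\mathbb R^m$, let $D\neq Y$ be a closed convex cone with nonempty interior, and fix $q\in\operatorname{int}D$. We write $\|\cdot\|$ for the maximum norm of a vector and for the supremum norm of a function, and $t_+:=\max\{t,0\}$. Limits of closed subsets of $Y$ are taken in the sense of Painlevé and Kuratowski.

The set orderings are
$$M_1\precsim^l_D M_2\iff M_2\subset M_1+D,\qquad M_1\precsim^u_D M_2\iff M_1\subset M_2-D.$$
We write $M_1\sim^l_DM_2$ if $\precsim^l_D$ holds in both directions, and $M_1\prec^l_DM_2$ if only $M_1\precsim^l_DM_2$ holds. A mapping $\varphi$ is *monotone* if $M_1\precsim^l_DM_2$ implies $\varphi(M_1)\le\varphi(M_2)$. It is *strictly monotone* if, in addition, $M_1\prec^l_DM_2$ implies $\varphi(M_1)<\varphi(M_2)$.

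A set $M$ is $D$-closed if $M+D$ is closed, and $D$-proper if $M+D\ne Y$. Let $\mathcal Y$ be the family of nonempty $D$-proper sets. Then $\operatorname{cl}(M+D)\neq Y$ for all $M\in\mathcal Y$ by [10, Proposition 2.1]. Given a nonempty set $S\subset\mathbb R^n$ and $F:S\to\mathcal Y$, we consider
$$\operatorname{Min}\{F(x):x\in S\}.\tag{P}$$
A point $x_0\in S$ is a minimal solution, written $x_0\in\mathrm M^l(F,S)$, if no $x\in S$ satisfies $F(x)\prec^l_DF(x_0)$. The set of minimizers of a function $f$ on $S$ is denoted by $\mathrm S(f,S)$.

The mapping of Hamel and Löhne with parameter $A\in\mathcal Y$ is
$$\Phi_{q,A}(M):=\inf\{t\in\mathbb R:M\precsim^l_Dtq+A\}.$$
By [10, Theorem 3.5], it is monotone, $\Phi_{q,A}(A)=0$, and
$$\Phi_{q,A}(M)\le t\iff tq+A\subset\operatorname{cl}(M+D).\tag{1}$$

Throughout, $\mathcal R$ is an o-minimal expansion of the real field with a countable language. *Definable* means definable with parameters, and *0-definable* means definable without parameters. If $\mathcal R$ is the real field, the definable sets are the semialgebraic sets. Another example is the real exponential field [23]. Countability is no restriction on a single problem, since its data involve finitely many symbols. A family of sets or functions, or a set-valued mapping, is definable if its total graph is.

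For a subset $B$ of an elementary extension of $\mathcal R$, let $\operatorname{dcl}B$ be the set of values of 0-definable functions at tuples from $B$. A tuple is *independent over $B$* if no entry lies in the definable closure of $B$ and the other entries. When $B=\emptyset$ we simply call it independent. Parts (a) and (b) below are standard (see [5, 19]), and part (c) is proved in [17].

**Proposition 2.1** *Let $\mathbb R^*$ be an elementary extension of $\mathcal R$, possibly $\mathcal R$ itself, and let $B\subset\mathbb R^*$.*

*(a) A $B$-definable subset of $\mathbb R^*$ is a finite union of points and intervals, and its boundary points lie in $\operatorname{dcl}B$. A definable function on $(\mathbb R^*)^r$ is of class $C^2$ on a dense open set, and only finitely many of its level sets have interior points. A $B$-definable subset of $(\mathbb R^*)^r\times\mathbb R^*$ with finite fibres is covered by the graphs of finitely many $B$-definable functions.*

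*(b) The set $\operatorname{dcl}B$ is an elementary substructure. Every finite tuple is a $B$-definable function of a subtuple that is independent over $B$. A $B$-definable set containing a tuple independent over $B$ has nonempty interior.*

*(c) The Hausdorff limits of members of a definable family of nonempty compact subsets of the real cube $[0,1]^r$ all belong to one definable family.*

**Definition 2.2** A real functional $g$ on a class of sets or functions is *tame* if $z\mapsto g(h_z)$ is 0-definable for every 0-definable family $(h_z)_{z\in Z}$ in that class. A functional $G(u,h)$ with a finite-dimensional parameter $u$ is tame if $(u,z)\mapsto G(u,h_z)$ is 0-definable for every such family.

**Remark 2.3** The classes used below are described by first-order conditions. Hence every definable family in them is part of a 0-definable one: turn the parameters into variables and discard the members that leave the class. A tame functional is therefore definable along every definable family.

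## 3 Tame Scalarization Processes

Let $\mathcal L$ be the set of 1-Lipschitz functions from $[0,1]$ to $[0,1]$, with the supremum norm and the pointwise order. It is compact. Let $\mathcal G$ be the set of tame, Lipschitz and (weakly) increasing functionals on $\mathcal L$.

We call a functional $g$ *controlled* if $g=\psi_1-\psi_2$ with $\psi_1,\psi_2\in\mathcal G$. In that case $\psi:=\psi_1+\psi_2$ satisfies
$$|g(h')-g(h)|\le\psi(h')-\psi(h)\qquad\text{whenever }h\le h'.\tag{2}$$
Any $\psi\in\mathcal G$ satisfying (2) is a *control* of $g$. The next lemma is an order analogue of Hartman's composition theorem for differences of convex functions [13].

**Lemma 3.1** *Let $g=(g_1,\dots,g_r)$ be a tuple of controlled functionals. Let $G:\mathbb R^r\times\mathcal L\to\mathbb R$ be tame and Lipschitz, and either increasing or decreasing in its second variable. Then $h\mapsto G(g(h),h)$ is controlled.*

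*Proof* By a change of sign we may assume that $G$ is increasing. Let $\psi$ be a sum of controls of the $g_i$, and let the integer $L$ be a Lipschitz constant of $G$. For $h\le h'$,
$$G(g(h'),h')-G(g(h),h)\ge G(g(h'),h)-G(g(h),h)\ge-L(\psi(h')-\psi(h)).$$
Thus $G(g(\cdot),\cdot)+L\psi$ is increasing. It is tame and Lipschitz, so it belongs to $\mathcal G$. □

The following finiteness theorem is the central step.

**Theorem 3.2** *For every 0-definable family $(h_z)_{z\in Z}$ in $\mathcal L$, there are finitely many controlled functionals that separate its distinct members. Consequently, some $\psi\in\mathcal G$ is strictly increasing on the family.*

*Proof* The second assertion follows from the first by adding controls. Suppose that the first is false. By the compactness theorem of first-order logic, some elementary extension $\mathbb R^*$ contains parameters $z,z'$ such that $h:=h_z$ and $h':=h_{z'}$ are different, while
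$$g(h)=g(h')\quad\text{for every controlled }g.$$
Here $g(h_z)$ is the value at $z$ of the 0-definable function given by tameness. Put
$$\mathbb K:=\operatorname{dcl}\{g(h):g\text{ is controlled}\}.$$
We shall prove that $h$ and $h'$ are $\mathbb K$-definable and agree on $\mathbb K\cap[0,1]$. Since $\mathbb K$ is an elementary substructure, this gives the contradiction $h=h'$. Auxiliary functionals are defined over $\mathbb R$, and their first-order properties are transferred to $\mathbb R^*$.

*Step 1: parameters from $\mathbb K$ may be used.* A *query* is a bounded, Lipschitz and tame functional $Q:P\times\mathcal L\to\mathbb R$, increasing or decreasing in its second variable, where $P$ is a nonempty 0-definable set. We claim that
$$Q(u,h)=Q(u,h')\in\mathbb K\quad\text{for every }u\in P\text{ with coordinates in }\mathbb K.\tag{3}$$

By Proposition 2.1(b), $u=f(v_0)$, where $f:\mathbb R^r\to P$ is 0-definable, $v_0=g(h)=g(h')$ is independent, and $g$ is a tuple of controlled functionals. If $r=0$, then $Q(u,\cdot)$ is controlled and (3) is clear.

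Let $r\geq1$. For $v\in\mathbb R^r$, let $\vartheta(v)$ be the largest $t\in[0,1]$ such that
$$t\|f(v')-f(v'')\|\le\|v'-v''\|\quad\text{whenever }\|v'-v\|<t\text{ and }\|v''-v\|<t.$$
The function $\vartheta$ is 0-definable and 1-Lipschitz. It is positive on the dense open set where $f$ is smooth, so $\vartheta(v_0)>0$.

Define $G(v,\ell):=\vartheta(v)Q(f(v),\ell)$ for $\ell\in\mathcal L$. Let $L$ bound both $|Q|$ and the Lipschitz constant of $Q$. Then
$$|G(v,\ell)-G(v',\ell)|\le L\|v-v'\|+\vartheta(v)\,|Q(f(v),\ell)-Q(f(v'),\ell)|.$$
The last term is at most $L\|v-v'\|$ if $\|v-v'\|<\vartheta(v)$, and at most $2L\|v-v'\|$ otherwise. Hence $G$ is Lipschitz, and $G(g(\cdot),\cdot)$ is controlled by Lemma 3.1. Its values at $h$ and $h'$ are therefore equal and lie in $\mathbb K$. Dividing by $\vartheta(v_0)\in\mathbb K$ gives (3).

*Step 2: three queries.* The query $Q(a,\ell)=\ell(a)$ yields
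$$h(a)=h'(a)\in\mathbb K\quad\text{for all }a\in\mathbb K\cap[0,1].\tag{4}$$
By symmetry, it remains to prove that $h$ is $\mathbb K$-definable.

A *reference function* is a $\mathbb K$-definable 1-Lipschitz function $p$ from the unit interval of $\mathbb R^*$ to itself. We can write $p=p_{w_0}$, where $(p_w)_{w\in\mathbb R^r}$ is a 0-definable family in $\mathcal L$ and $w_0\in\mathbb K^r$ is independent.

For each rational $a$, the function $w\mapsto p_w(a)$ is continuous on a dense open set. By Baire's theorem and equicontinuity, $w\mapsto p_w$ is norm continuous at a dense set of points. Its set of discontinuity points is 0-definable and has empty interior, so it does not contain $w_0$.

For $\sigma\in\{-1,1\}$ and $a,t\in[0,1]$, put
$$\delta_\sigma(w,a,t):=\inf_{w'}\big\{\|w-w'\|+(\sigma(t-p_{w'}(a)))_+\big\}.$$
This function is 1-Lipschitz in each variable and monotone in $t$. Write $\delta_\sigma(a,t):=\delta_\sigma(w_0,a,t)$. Taking $w'=w_0$ and using continuity at $w_0$, we obtain
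$$0\le\delta_\sigma(a,t)\le(\sigma(t-p(a)))_+,\qquad \delta_\sigma(a,t)>0\iff\sigma(t-p(a))>0.\tag{5}$$
The expressions
$$\max_{\alpha\le a\le\beta}\delta_\sigma(w,a,\ell(a)),\qquad\min_{\alpha\le a\le\beta}\big\{ea+(e-\delta_\sigma(w,a,\ell(a)))_+\big\}$$
are queries, with parameters $w\in\mathbb R^r$, $0\le\alpha\le\beta\le1$ and $0\le e\le1$. For such $\alpha,\beta,e$ in $\mathbb K$, statement (3) gives
$$\max_{\alpha\le a\le\beta}\delta_\sigma(a,h(a))\in\mathbb K,\tag{6}$$
$$\min_{\alpha\le a\le\beta}\big\{ea+(e-\delta_\sigma(a,h(a)))_+\big\}\in\mathbb K.\tag{7}$$

*Step 3: a partition.* Write $h=H(y_0,\cdot)$, where $H$ is $\mathbb K$-definable and $y_0$ is independent over $\mathbb K$. If $y_0$ is the empty tuple, we are done. Otherwise consider
$$\Gamma:=\{(a,t):\text{the set }\{y:H(y,a)=t\}\text{ has nonempty interior}\}.$$
It is $\mathbb K$-definable and has finite fibres. So it is covered by the graphs of finitely many $\mathbb K$-definable functions $f_j$.

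If $a\in\mathbb K\cap[0,1]$, then $\{y:H(y,a)=h(a)\}$ is $\mathbb K$-definable by (4), and it contains $y_0$. Hence $(a,h(a))\in\Gamma$. Choose $0=b_0<\dots<b_s=1$ in $\mathbb R^*$ to include the boundary points of all the sets $\{h=f_j\}$. On each piece $(b_i,b_{i+1})$ that meets $\mathbb K$, the function $h$ then equals some $f_j$.

The points near which this $f_j$ is 1-Lipschitz with values in $[0,1]$ form an open $\mathbb K$-definable set. The piece lies in one of its maximal intervals, whose endpoints are in $\mathbb K$. Restrict $f_j$ to that interval and extend it continuously by constants. We conclude:

(∗) *On the closure of each piece that meets $\mathbb K$, the function $h$ equals a reference function.*

*Step 4: the partition points outside $\mathbb K$.* Let $b\notin\mathbb K$ be a partition point. We show that $h$ equals a reference function on an interval $[\alpha,\beta]\ni b$ with $\alpha,\beta\in\mathbb K$.

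Let $T$ be the set of points that lie above all elements of $\mathbb K$ smaller than $b$ and below all elements of $\mathbb K$ greater than $b$. It is convex and disjoint from $\mathbb K$. Let $b'\le b''$ be the least and the greatest partition points in $T$.

Suppose first that $\mathbb K$ has a greatest element $\alpha$ below $b$. Then $2(b''-\alpha)$ is smaller than every positive element of $\mathbb K$. The partition point following $b''$ is not in $T$, so it is at least some $\beta\in\mathbb K$ with $\beta>\alpha$. The piece starting at $b''$ contains $(\alpha+\beta)/2$. By (∗), $h$ equals a reference function $p$ on $[b'',\beta]$.

Both functions are 1-Lipschitz, so $|h-p|\le2(b''-\alpha)$ on $[\alpha,\beta]$. By (5), the element (6) of $\mathbb K$ is therefore zero for both signs. Again by (5), $h=p$ on $[\alpha,\beta]$. The case in which $\mathbb K$ has a least element above $b$ is symmetric.

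Suppose now that neither of these elements exists. Then the piece ending at $b'$ and the piece starting at $b''$ both meet $\mathbb K$. Let $p$ and $\tilde p$ be their reference functions. The sign of $\tilde p-p$ is constant on an open interval containing $b$ with endpoints in $\mathbb K$. After shrinking it, we obtain $\alpha,\beta\in\mathbb K$ with $\alpha<b'\le b''<\beta$ such that
$$h=p\text{ on }[\alpha,b'],\qquad h=\tilde p\text{ on }[b'',\beta],$$
and $\tilde p-p$ has constant sign on the closed interval $[\alpha,\beta]$.

Assume that $h\ne p$ somewhere on $[\alpha,\beta]$, and let $\delta_\sigma$ be associated with $p$. We find a sign $\sigma$, an element $e\in\mathbb K\cap(0,1]$ and a point $a_0\in[b',b'']$ with $\delta_\sigma(a_0,h(a_0))\ge e$:

- If $\tilde p=p$ on $[\alpha,\beta]$, choose $\sigma$ so that the maximum (6) is positive. Let $e$ be this maximum and let $a_0$ attain it.
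- Otherwise $\sigma(\tilde p-p)>0$ on $[\alpha,\beta]$ for some $\sigma$. Take $a_0=b''$ and $e=\min_{[\alpha,\beta]}\delta_\sigma(a,\tilde p(a))$. This number is $\mathbb K$-definable, and it is positive by (5).

Write the minimum (7) as $e\tau$, so that $\tau\in\mathbb K$. Evaluation at $a_0$ gives $\tau\le b''$. For $a\le b'$ the minimized expression equals $e(a+1)\geq eb'$, and for $a\ge b'$ it is also at least $eb'$. Thus $\tau\in[b',b'']\subset T$, which is impossible. Hence $h=p$ on $[\alpha,\beta]$.

*Step 5: conclusion.* Remove from $[0,1]$ the partition points in $\mathbb K$ and the finitely many intervals of Step 4. What remains is a finite union of open intervals with endpoints in $\mathbb K$. Each lies in one piece and contains a point of $\mathbb K$, namely its midpoint. By (∗), (4) and Step 4, $h$ is $\mathbb K$-definable. □

The functional of Theorem 3.2 depends on the family. We now combine these functionals in a series that terminates on each definable family.

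**Theorem 3.3** *There is a tame, 1-Lipschitz and strictly increasing functional $I:\mathcal L\to[0,1]$.*

*Proof* Let $\mathcal H_1,\mathcal H_2,\dots$ list the nonempty 0-definable families in $\mathcal L$, and let $a_1,a_2,\dots$ list the rationals in $[0,1]$.

Fix $d$. Apply Proposition 2.1(c) to graphs, together with Remark 2.3. It follows that the compact set $\operatorname{cl}\mathcal H_d$ is contained in a 0-definable family. By Theorem 3.2, some $\psi\in\mathcal G$ is strictly increasing on $\operatorname{cl}\mathcal H_d$. Put
$$\chi(h):=\sum_{\sigma=\pm1}\ \inf_{p\in\mathcal H_d}\big\{\|(\sigma(h-p))_+\|+|\psi(h)-\psi(p)|\big\}.$$
Each summand is controlled by Lemma 3.1, and $\chi$ vanishes on $\operatorname{cl}\mathcal H_d$. Conversely, let $\chi(h)=0$. Compactness gives $p^-,p^+\in\operatorname{cl}\mathcal H_d$ with $p^-\le h\le p^+$ and $\psi(p^-)=\psi(h)=\psi(p^+)$. Hence $p^-=h=p^+$. The zero set of $\chi$ is thus exactly $\operatorname{cl}\mathcal H_d$.

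Let $\psi'$ be a control of $\chi$. Define
$$\psi_d(h):=\varepsilon\big(\psi(h)+\psi'(h)+h(a_d)+N\big),\qquad\chi_d:=\varepsilon\chi.$$
We choose the integer $N$ and the rational $\varepsilon>0$ so that both functionals are 1-Lipschitz with values in $[0,1]$. Then $\psi_d$ is a control of $\chi_d$.

Now set
$$V_k:=\frac12\sum_{d\ge k}4^{k-d}\chi_k\cdots\chi_{d-1}\,\psi_d,\qquad I:=V_1.$$
We have $0\le V_k\le1$, and the Lipschitz constant of $I$ is at most $\frac12\sum_{d\geq1} d\,4^{1-d}=\frac89$. On $\mathcal H_d$ all terms after the $d$-th vanish, so $I$ is tame.

Let $h\le h'$ and write $\Delta g:=g(h')-g(h)$. From $V_k=\frac12\psi_k+\frac14\chi_kV_{k+1}$ and (2) we get
$$\Delta V_k=\tfrac12\Delta\psi_k+\tfrac14V_{k+1}(h')\Delta\chi_k+\tfrac14\chi_k(h)\Delta V_{k+1}\ge\tfrac14\Delta\psi_k+\tfrac14\chi_k(h)\Delta V_{k+1}.$$
Since $|\Delta V_k|\le1$, iteration gives
$$\Delta I\ge\sum_{d\ge1}4^{-d}\chi_1(h)\cdots\chi_{d-1}(h)\,\Delta\psi_d\ge0.$$

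Suppose that $\Delta I=0$. If all $\chi_d(h)$ are positive, then all $\Delta\psi_d$ vanish, so $h$ and $h'$ agree at every rational point. Otherwise let $d$ be the first index with $\chi_d(h)=0$. Then $\Delta\psi_d=0$, and hence $\chi_d(h')=0$. Both functions lie in $\operatorname{cl}\mathcal H_d$, where $\psi_d$ is strictly increasing. In either case $h=h'$. □

Like an integral, $I$ can be applied to one variable at a time. This carries the result over to sets.

**Theorem 3.4** *There is a tame continuous functional $J$ on the closed subsets of $\mathbb R^m$, including $\emptyset$, with values in $[0,1]$, such that*
$$C\subsetneq C'\ \Rightarrow\ J(C')<J(C).$$
*Moreover, $\operatorname{Limsup}_jC_j\subset C$ implies $\liminf_jJ(C_j)\ge J(C)$.*

*Proof* Let $\mathcal L_k$ consist of the functions $H:[0,1]^k\to[0,1]$ that are 1-Lipschitz in each variable. Define $I_1:=I$ and
$$I_k(H):=I\big(a\mapsto I_{k-1}(H(\cdot,a))\big).$$
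By induction, the inner function belongs to $\mathcal L$, and $I_k$ is tame, increasing and 1-Lipschitz on $\mathcal L_k$. If $H\le H'$ and $H\neq H'$, then two corresponding slices differ. So the inner functions differ, and $I_k(H)<I_k(H')$.

Fix a 0-definable homeomorphism $\kappa:\mathbb R^m\to(0,1)^m$. For a closed set $C$, let $\widehat C$ be the union of $\kappa(C)$ and the boundary of the cube. Put
$$J(C):=I_m\big(\operatorname{dist}(\cdot,\widehat C)\big).$$
This functional is tame and strictly decreasing. If $C_j\to C$, then $\widehat C_j\to\widehat C$ in the Hausdorff metric. The distance functions then converge uniformly, so $J$ is continuous. Finally, if $\operatorname{Limsup}_jC_j\subset C$, then $C_j\cup C\to C$ and $J(C_j)\ge J(C_j\cup C)\to J(C)$. □

We can now state the main result.

**Theorem 3.5** *Suppose that $D$ is definable. There is a mapping $\varphi:\mathcal Y\to\mathbb R$, depending only on $\mathcal R$, $D$ and $q$, with the following properties.*

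*(a) $\varphi(M+tq)=\varphi(M)+t$ for all $M\in\mathcal Y$ and $t\in\mathbb R$.*

*(b) $\varphi$ is monotone on $\mathcal Y$ and strictly monotone on the $D$-closed members of $\mathcal Y$.*

*(c) $\varphi(M)-\varphi(A)\le\Phi_{q,A}(M)$ for all $A,M\in\mathcal Y$.*

*(d) Let $M_j,M\in\mathcal Y$. If $\operatorname{cl}(M_j+D)\to\operatorname{cl}(M+D)$, then $\varphi(M_j)\to\varphi(M)$. If $\operatorname{Limsup}_j\operatorname{cl}(M_j+D)\subset\operatorname{cl}(M+D)$, then $\liminf_j\varphi(M_j)\ge\varphi(M)$.*

*(e) $\varphi\circ F$ is definable for every definable $F:S\to\mathcal Y$, in any number of variables.*

*Proof* Fix a rational $c$ with $J(Y)<c<J(\emptyset)$. Let $M\in\mathcal Y$ and $C:=\operatorname{cl}(M+D)$. The sets $C-tq$ increase continuously with $t$. They tend to $Y$ as $t\to+\infty$, because $C$ contains a translate of $D$. If $y\notin C$, then $C-tq$ misses $y-tq-D$, so they tend to $\emptyset$ as $t\to-\infty$.

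No two of these sets are equal. Otherwise $C$ would be invariant under translation by a nonzero multiple of $q$, which these limits exclude. Hence $t\mapsto J(C-tq)$ is continuous and strictly decreasing, and it takes the value $c$ exactly once. Following the Gerstewitz construction, define $\varphi(M)$ by
$$J\big(\operatorname{cl}(M+D)-\varphi(M)q\big)=c.$$
Then
$$\varphi(M)>t\iff J(C-tq)>c,\qquad\varphi(M)<t\iff J(C-tq)<c.\tag{8}$$

Part (a) follows from the definition. Parts (d) and (e) follow from (8), Theorem 3.4 and Remark 2.3.

For (b), let $M'\precsim^l_DM$ and $C':=\operatorname{cl}(M'+D)$. Then $C'\supset C$, so $J(C'-\varphi(M)q)\le c$. The inequality is strict if $C'\ne C$, which holds when the sets are $D$-closed and $M'\prec^l_DM$. Now apply (8).

For (c), if $M\precsim^l_Dtq+A$, then $\varphi(M)\le\varphi(A)+t$ by (a) and (b). Take the infimum over such $t$. □

**Remark 3.6** (a) In [10, Theorem 3.5(g), (h)], strict monotonicity of $\Phi_{q,A}$ is obtained for the relation induced by $\operatorname{int}D$ and for $D$-compact sets. Theorem 3.5(b) concerns the closed cone. The sets need not be bounded, convex or definable.

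(b) The relation $M_1\precsim^u_DM_2$ is equivalent to $-M_2\precsim^l_D-M_1$. Thus $M\mapsto-\varphi(-M)$ is strictly monotone for the upper ordering on nonempty $(-D)$-closed $(-D)$-proper sets, and it preserves definability.

(c) For the real field, the choices in Theorem 3.3 can be made by an algorithm. Let $\mathcal H_d$ consist of the members of $\mathcal L$ whose graph lies in the zero set of a nonzero polynomial of degree at most $d$. Normalizing the coefficients shows that $\mathcal H_d$ is closed. Cylindrical decomposition presents it as a semialgebraic family, and every semialgebraic family lies in some $\mathcal H_d$. The proof of Theorem 3.2 needs only the functionals generated by Step 1 from the queries of Step 2. These can be enumerated with their formulas, Lipschitz constants and controls. Tarski's procedure decides whether finitely many of them separate $\mathcal H_d$, so the search terminates.

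Theorem 3.4 has two further consequences that do not involve a cone.

**Corollary 3.7** *(a) There is a tame, Hausdorff continuous functional $W$ on the nonempty compact subsets of $\mathbb R^m$ that vanishes on singletons, is strictly increasing under inclusion, is invariant under Euclidean isometries, and satisfies $W(\lambda C)=\lambda W(C)$ for $\lambda>0$.*

*(b) Let $\preceq$ be a definable preorder on $X\subset\mathbb R^m$ whose sections $U_x:=\{y:x\preceq y\}$ are closed in $X$. There is a definable $u:X\to\mathbb R$ such that $x\preceq y$ implies $u(x)\le u(y)$, with strict inequality unless $y\preceq x$. If $\preceq$ is closed in $\mathbb R^m\times\mathbb R^m$, then $u$ is lower semicontinuous.*

*Proof* (a) Use Euclidean distances, let $e_1$ be the first unit vector, and put
$$w(C):=(2-J(C))\big(1-\operatorname{dist}(e_1,C)-\operatorname{dist}(-e_1,C)\big)_+,$$
$$W(C):=\sup\big\{r\,w((OC+y)/r):r>0,\ O\text{ orthogonal},\ y\in\mathbb R^m\big\}.$$
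Tameness, invariance and homogeneity follow from the formula.

A positive term requires $r<\operatorname{diam}C$ and $|y|\le2r+\max_{c\in C}|c|$. The terms extend continuously by zero to $r=0$. So the supremum is a maximum over a compact parameter set, which can be kept fixed near $C$. Hence $W$ is continuous and vanishes on singletons.

If $C$ has two points, a similarity sends them to $\pm e_1$, and so $W(C)>0$. At a maximizing similarity the second factor of $w$ is positive. That term therefore increases strictly when $C$ is enlarged.

(b) Take $u(x):=J(\operatorname{cl}U_x)$. We have $x\preceq y$ if and only if $U_x\supset U_y$, and $U_x=X\cap\operatorname{cl}U_x$. If the preorder is closed, then $x_j\to x$ implies $\operatorname{Limsup}_jU_{x_j}\subset U_x$. The assertions follow from Theorem 3.4. □

**Remark 3.8** Part (a) gives a size function in the sense of Whitney [22] which, for the real field, is semialgebraic along every semialgebraic family. Definable utilities for complete preferences were obtained by Richter and Wong [21], while part (b) allows incomplete preorders. Ramakrishnan and Steinhorn [20] extend definable partial orders to definable total orders, but such an extension need not have a real-valued representation.

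Next we show that the two usual forms of a scalarization mapping cannot give Theorem 3.5. We use the collapse theorem of Benedikt and Libkin [1]. It states that, over an o-minimal structure, a first-order formula with a predicate for a nonempty finite set $A\subset\mathbb R$ is equivalent, uniformly in $A$, to a string of quantifiers ranging over $A$ followed by a formula of the structure. The argument in part (b) follows the standard pattern of inexpressibility proofs in [16].

**Proposition 3.9** *Let $D=\mathbb R^2_+$.*

*(a) Let $\mu$ be a finite Borel measure on $\mathbb R^2$ such that $M\mapsto-\mu(M+D)$ is strictly monotone on the finite subsets of some open square. Then this mapping fails to be semialgebraic along some semialgebraic family of compact sets.*

*(b) Let $\psi$ be a real mapping on the nonempty finite subsets of $\mathbb R^2$. Suppose that "$\psi(M)=t$" is expressed by one first-order formula in the language of $\mathcal R$ with a predicate for $M$. Then $\psi$ is not strictly monotone.*

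*Proof* (a) Suppose that the mapping is semialgebraic along all such families. Every half-open rectangle has the form
$$[a,b)\times[c,d)=((a,c)+D)\setminus(\{(b,c),(a,d)\}+D).$$
So $\mu$ is positive on every nonempty open subset of the square. The function $y\mapsto\mu(y+D)$ is semialgebraic, hence $C^2$ on a smaller open square. Its second differences are the measures of rectangles, so $\mu$ has a continuous density there. This density lies between two positive constants on some square $z+[0,r]^2$.

For $0\le t<r^2$ let
$$M_t:=z+\big(\{y\in[0,r]^2:y_1y_2\ge t\}\cup\{(r,0),(0,r)\}\big).$$
For $t>0$, the set $(M_0+D)\setminus(M_t+D)$ lies in that square and has area $t+t\log(r^2/t)$. Thus $\mu(M_0+D)-\mu(M_t+D)$ is of exact order $t\log(1/t)$ as $t\downarrow0$. This contradicts the Puiseux expansion of a semialgebraic function.

(b) For a nonempty finite set $A\subset\mathbb R$ put $M_A:=\{(a,-a):a\in A\}$. If $\emptyset\ne A'\subsetneq A$, then $M_A\prec^l_DM_{A'}$. By the collapse theorem,
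$$\psi(M_A)=t\iff\mathsf Q_1a_1\in A\ \cdots\ \mathsf Q_ka_k\in A\ \ \theta(a,t),$$
where the $\mathsf Q_i$ are quantifiers and $\theta$ is a formula of $\mathcal R$.

Exactly one $t$ satisfies this condition. It must be a boundary point of $\{t:\theta(b,t)\}$ for some $b\in A^k$, since otherwise the condition would hold on a neighborhood. So $\psi(M_A)=f_j(b)$ for one of finitely many definable functions $f_j$ that do not depend on $A$.

By Ramsey's theorem, there is an infinite $X\subset\mathbb N$ on which the truth of each $\theta(a,f_j(b))$ depends only on the order type of $(a,b)$. For $A\subset X$ and $b\in A^k$, the statement $\psi(M_A)=f_j(b)$ is therefore a formula of quantifier depth $k$ in the linear order $(A,<)$.

Take $A\subset X$ large and choose $j,b$ for which the statement holds. Some run of more than $2^k+1$ consecutive elements of $A$ contains no entry of $b$. Deleting an element of that run preserves formulas of depth $k$, by the Ehrenfeucht–Fraïssé theorem for linear orders [16, Chap. 3]. The resulting set $A'$ satisfies $\psi(M_{A'})=f_j(b)=\psi(M_A)$. □

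Part (b) covers every finite combination of suprema and infima of semialgebraic expressions over $M$ and $M+D$. In particular, no such modification of the mappings in [11, 12, 14] is strictly monotone. The formula for $\varphi$ has to vary with the family along which it is evaluated, as it does in Theorem 3.3.

## 4 Minimality Conditions Through Tame Scalarization

In this section $D$ is definable and $\varphi$ is the mapping of Theorem 3.5. For $x_0\in S$ we denote
$$E(x_0):=\{x\in S:F(x)\sim^l_DF(x_0)\},\qquad S_{x_0}:=\{x\in S:\Phi_{q,F(x_0)}(F(x))\le0\}.$$
We begin with a test in the style of Benson [2], which needs no compactness.

**Theorem 4.1** *Suppose that $F$ has $D$-closed values. Then $\mathrm S(\varphi\circ F,S)\subset\mathrm M^l(F,S)$, and for each $x_0\in S$,*
$$x_0\in\mathrm M^l(F,S)\iff x_0\in\mathrm S(\varphi\circ F,S_{x_0}).$$
*If $F$ is definable, so are these scalar problems.*

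*Proof* By (1), $S_{x_0}=\{x\in S:F(x)\precsim^l_DF(x_0)\}$. If $x_0$ is minimal, this set is $E(x_0)$, and $\varphi\circ F$ is constant on it. If $x_0$ is not minimal, Theorem 3.5(b) gives a point of $S_{x_0}$ with a smaller scalar value. This proves the equivalence and the inclusion. Definability follows from Theorem 3.5(e). □

Under compactness the additional constraint can be removed. Let $\Omega$ be the set of continuous, increasing and definable functions $\omega:[0,1]\to\mathbb R$ with $\omega(0)=0$. For $x\in S$ and $\omega\in\Omega$ define
$$\varphi_{x,\omega}(M):=\varphi(M)+\omega\big(\min\{1,\Phi_{q,F(x)}(M)_+\}\big),\qquad M\in\mathcal Y.$$
These mappings are real-valued. Since the second summand is monotone, they are strictly monotone on the $D$-closed members of $\mathcal Y$.

**Theorem 4.2** *Suppose that $F$ is definable, $S$ is compact, and the epigraph $\{(x,y):x\in S,\ y\in F(x)+D\}$ is closed.*

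*(a) For all $x\in S$ and $\omega\in\Omega$, the function $\varphi_{x,\omega}\circ F$ is definable and lower semicontinuous. It has minimizers on $S$, and all of them are minimal solutions of* (P).

*(b) A point $x_0\in S$ is a minimal solution if and only if $\mathrm S(\varphi_{x_0,\omega}\circ F,S)=E(x_0)$ for some $\omega\in\Omega$. Consequently,*
$$\mathrm M^l(F,S)=\bigcup_{x\in S,\ \omega\in\Omega}\mathrm S(\varphi_{x,\omega}\circ F,S).\tag{9}$$

*(c) If $\mathcal R$ is the real field, the functions $\omega(t)=Nt^{1/N}$, $N=1,2,\dots$, suffice in part (b).*

*Proof* (a) The values of $F$ are $D$-closed, and $x_j\to x$ implies $\operatorname{Limsup}_j(F(x_j)+D)\subset F(x)+D$. Hence $\varphi\circ F$ is lower semicontinuous by Theorem 3.5(d). By (1), the sublevel sets of $\Phi_{q,F(x)}\circ F$ are closed. So $\varphi_{x,\omega}\circ F$ is lower semicontinuous and attains its minimum. It is definable by Theorem 3.5(e), and strict monotonicity shows that its minimizers are minimal.

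(b) Sufficiency follows from (a). Conversely, let $x_0$ be minimal and put
$$f(x):=\varphi(F(x))-\varphi(F(x_0)),\qquad g(x):=\min\{1,\Phi_{q,F(x_0)}(F(x))_+\}.$$
By (1) and minimality, the zero set of $g$ is $E(x_0)$, and $f$ vanishes there. The function
$$\eta(t):=\sup\{-f(x):x\in S,\ g(x)\le t\},\qquad t\in[0,1],$$
is finite, increasing and definable, with $\eta(0)=0$.

It is also continuous at $0$. Indeed, suppose that $g(x_j)\to0$, and pass to a subsequence with $x_j\to x$. Lower semicontinuity gives $g(x)=0$, and then $\liminf_jf(x_j)\ge f(x)=0$.

By o-minimality, $\eta$ is continuous on some interval $[0,t_0]$ with $0<t_0\le1$. The function
$$\omega(t):=\eta(\min\{t,t_0\})+\big(1+\eta(1)/t_0\big)t$$
belongs to $\Omega$ and exceeds $\eta$ on $(0,1]$. Since $f\ge-\eta\circ g$, the function $f+\omega\circ g$ is zero on $E(x_0)$ and positive elsewhere. This proves necessity. Together with (a), it gives (9).

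(c) Here $\eta$ is semialgebraic, bounded and tends to zero at $0$. By its Puiseux expansion, $\eta(t)\le Ct^{1/N_0}$ on $[0,1]$ for some $C$ and $N_0$. For $N>\max\{C,N_0\}$ we have $Nt^{1/N}>\eta(t)$ on $(0,1]$, and the proof of (b) applies. □

**Remark 4.3** (a) Formula (9) is the counterpart, for minimal solutions, of the representation of weak minimal solutions in [10, formula (12)]. It fails for the mappings $\Phi_{q,F(x)}$ alone. Take $D=\mathbb R^2_+$, $q=(1,1)$, $S=[0,1]$ and $F(x)=\{(0,x)\}$. Then $\Phi_{q,F(1)}\circ F$ vanishes identically, but $0$ is the only minimal solution.

(b) Exact penalties with fractional exponents are known in subanalytic optimization [4]. Theorem 3.5 supplies the semialgebraic strictly monotone objective to which such a penalty can be added.

(c) In the semialgebraic case, each problem in (9) amounts to minimizing a linear function over a compact semialgebraic set, namely a truncated epigraph. The set $\mathrm M^l(F,S)$ itself is semialgebraic by quantifier elimination, but that description compares $F(x)$ with all other feasible values. The number $\varphi(F(x))$ depends on the set $F(x)$ alone, and the same $\varphi$ serves all problems.

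## 5 Conclusions

In finite dimensions, strict monotonicity for set orderings is compatible with continuity and with preservation of semialgebraic, or more generally o-minimal, structure. Minimal solutions of definable problems with a compact feasible set and a closed epigraph therefore have an exact scalar representation within the class of their data. Proposition 3.9 explains why this was not available from sup-inf formulas or weighted volumes.

The construction is effective for semialgebraic data, but we have no useful bound on its cost, and we do not claim a practical numerical method. It remains open how the size of the formula for $\varphi$ must grow with the degree of the data. We also do not know whether $\varphi$ can be chosen convex with respect to Minkowski combinations of convex sets.
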